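\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\eqd}{\stackrel{d}{=}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Conditional Decomposition for Batch Arrival Multiserver Queues with Setup Time:\\ Beyond Exponential Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiserver queues with setup time describe data centers that switch off unused servers. For batch Poisson arrivals and exponential service and setup times, Phung-Duc showed that the queue length, given that all servers are busy, is a sum of two independent random variables. We extend this theorem, with an error term of optimal order, to the stationary GI$^X$/GI/$c$ queue with arbitrary setup times and any non-anticipating setup policy. The interarrival and service times are assumed to have densities and bounded mean residual life. The first summand is the queue length of a system whose servers never stop. The decomposition is exact outside an event of probability at most $K/\EE[T]$, where $T$ is the length of a period in which all servers are busy. For batch Poisson arrivals this probability is at most $K(1-\rho)/(1+\EE[Z])$, where $\rho$ is the load and $Z$ is the queue length at the start of such a period. In that case $K$ depends only on $c$ and the service time distribution. When the batch size has finite variance, a bound of the same order holds in total variation with the running minimum of the queue length as the second summand. An example with two Erlang servers shows that no choice of the second summand improves the order. For exponential service and any batch renewal input, the decomposition is exact at arrival epochs.
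\end{abstract}

\section{Introduction}
An idle server in a data center draws a large part of its peak power~\cite{Barroso07}, so operators have a reason to switch it off. The price is a setup time, during which jobs accumulate. A decomposition theorem separates the queue caused by setups from the queue caused by the limited number of servers. The two parts can then be studied one at a time.

For a single server, such theorems are known in great generality. The basic result is due to Fuhrmann and Cooper~\cite{Fuhrmann85}, and there are versions for batch, renewal and Markovian arrivals~\cite{Shanthikumar88,Doshi85,Chang02}. For several servers, Artalejo et al.~\cite{Artalejo05} solve the M/M/$c$ queue in which servers are set up one at a time, and Gandhi et al.~\cite{Gandhi10} decompose its waiting time. Tian et al.~\cite{Tian99} decompose the queue length of an M/M/$c$ vacation model under the condition that all servers are busy. Tian and Zhang~\cite{Tian03} do so at arrival epochs for a GI/M/$c$ queue with synchronous phase-type vacations. Phung-Duc~\cite{PhungDuc14} treats the M$^X$/M/$c$ queue with state-dependent exponential setup times. His factorization says that the conditional queue length $Q^{(c)}$ satisfies
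\begin{equation}\label{old:eq}
Q^{(c)} \eqd L+Q_{Res}.
\end{equation}
The summands are independent, $L$ does not depend on the setups, and $Q_{Res}$ counts the jobs ahead of a typical job that waits for the last server. The same formula holds for the ON-OFF policy~\cite{PhungDuc17}. Later work treats deterministic setup times~\cite{Williams22} and batch services~\cite{LeAnh26}.

These multiserver results all assume exponential service times. For general service times, Gandhi and Harchol-Balter~\cite{Gandhi13} find from special cases and experiments that the decomposition of~\cite{Gandhi10} remains a good approximation. Hong and Scully~\cite{Hong24} prove a decomposition of the mean workload of the GI/GI/$c$ queue with setup times. For Markov additive processes, the two parts of a path split at its infimum are independent once the phase at the infimum is given~\cite{Ivanovs17}. To the best of our knowledge, no version of (\ref{old:eq}) with an error bound is known for $c\ge2$ and general service times.

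In this paper we prove one for the GI$^X$/GI/$c$ queue in steady state under any non-anticipating setup policy. We assume that the interarrival and service times have densities and bounded mean residual life. The role of $L$ is played by the queue with permanently busy servers that Gamarnik and Goldberg~\cite{Gamarnik13} use as an upper bound for the GI/GI/$c$ queue. Our main result, Theorem~\ref{main:thm}, gives a random variable $R\ge0$, independent of $L$, such that
\[
\PP(Q^{(c)}=k)\ge\Big(1-\frac{K}{\EE[T]}\Big)\PP(L+R=k)\qquad\text{for all }k .
\]
Here $T$ is the length of a period in which all servers are busy. The constant $K$ does not depend on the policy or the batch sizes, and it stays bounded as the load $\rho$ tends to one. Let $Z$ be the queue length at the start of such a period. If arrivals are Poisson or $\EE[Z]$ is large, the error is bounded by a constant times the \emph{product} of $1-\rho$ and $1/(1+\EE[Z])$. In particular, it is $O((1-\rho)^2)$ when $\EE[Z]$ is of order $1/(1-\rho)$. We show that the product order cannot be improved. In the model of~\cite{PhungDuc14} the error is zero and we recover (\ref{old:eq}). We also correct the interpretation of $L$ given there for batch arrivals.

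The proof cuts the path at its successive minima, as in the Wiener--Hopf theory and in the argument of~\cite{Fuhrmann85}. With general service times the pieces are not identically distributed, because the residual service times differ from one minimum to the next. We construct a stopping time after which they are identically distributed and whose mean stays bounded as $\rho\to1$. The construction adapts the splitting technique for Markov chains~\cite{Athreya78,Nummelin78}. We also use a Fourier estimate of Shea and Wainger~\cite{Shea75}.

Section~\ref{model:sec} describes the model. Section~\ref{analysis:sec} studies $L$ and constructs the stopping time. The decomposition is proved in Section~\ref{decomp:sec}. Section~\ref{special:sec} contains the exact cases and the lower bound, and Section~\ref{conclusion:sec} lists open questions.

\section{Model}\label{model:sec}
There are $c$ identical servers and an unlimited buffer. Batches arrive according to a renewal process whose intervals are distributed as $U/\lambda$, where $U>0$ and $\EE[U]=1$. The batch sizes are i.i.d.\ copies of $B\ge1$, with generating function $\beta(z)$. The service times are i.i.d.\ copies of $S>0$, with mean $1/\mu$. These three sequences are independent. Jobs are served in order of arrival, without preemption or abandonment. We put
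\[
\rho=\frac{\lambda\EE[B]}{c\mu}<1,\qquad \delta=c\mu(1-\rho).
\]
Let $C(t)$ be the number of busy servers and $Q(t)$ the number of waiting jobs.

A \emph{full period} begins when $C(t)$ reaches $c$. During it, a server that completes a job takes a waiting one. The period ends the first time a server finds no waiting job. Outside full periods, servers may be switched on and off in any way, subject to two conditions.
\begin{itemize}
\item[(P1)] The policy does not anticipate. Given the history at the start of a full period, the residual interarrival and service times are independent, and each has its conditional distribution given its elapsed time. All later interarrival times, batch sizes and service times are independent of these and of each other, with their original distributions.
\item[(P2)] The system is stationary, and full periods begin at a rate $\nu\in(0,\infty)$.
\end{itemize}
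We call such a policy \emph{admissible}. The definition allows general setup times, simultaneous setups, delayed shutdown, thresholds, vacations and servers that are always on.

Let $T$ be the length of a typical full period and $Z$ the queue length at its start. Given $C=c$ in steady state, let $Q^{(c)}$ be the queue length and let $Q_{\min}$ be the smallest queue length since the current full period began. The Palm inversion formula~\cite{Baccelli03} gives $\PP(C=c)=\nu\EE[T]$, so that $\EE[T]<\infty$. It also gives
\begin{equation}\label{palm:eq}
\PP(Q_{\min}=j,\,Q^{(c)}=k)=\frac1{\EE[T]}\,\EE\int_0^T\ind\Big\{\min_{0\le s\le t}Q(s)=j,\ Q(t)=k\Big\}\,dt ,
\end{equation}
where time is measured from the start of the typical period. We define $Q_{Res}$ by
\[
\PP(Q_{Res}=j)=\frac{\PP(Z\ge j)}{1+\EE[Z]},\qquad j\in\bbZ_+=\{0,1,\dots\}.
\]
We shall see that $\EE[Z]<\infty$ wherever $Q_{Res}$ is used.

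\begin{remark}\label{source:rem}
Under the policy of~\cite{PhungDuc14}, idle servers are switched off at once, and a setup is completed at rate $\alpha_i$ when $C=i<c$ and $Q\ge1$. Hence $Z+1$ is distributed as $Q$ given $\{C=c-1,\,Q\ge1\}$, and
\[
\PP(Q_{Res}=j)=\frac{\PP(Q>j\mid C=c-1)}{\EE[Q\mid C=c-1]}.
\]
This is the definition of $Q_{Res}$ in~\cite{PhungDuc14}.
\end{remark}

\begin{assum}\label{main:ass}
$U$ and $S$ have densities, and $\EE[U-a\mid U>a]$ and $\EE[S-a\mid S>a]$ are bounded over the $a\ge0$ for which they are defined.
\end{assum}

Phase-type, gamma and uniform distributions satisfy this assumption. The letter $K$ denotes constants that may change from line to line. They depend only on $c$, on the distributions of $U$ and $S$, and on a lower bound $\lambda_0>0$ for $\lambda$.

For Poisson arrivals the constants do not depend on $\lambda_0$. Indeed, we can add an independent Poisson stream of empty batches so that the batch rate becomes $c\mu$. This changes neither the queue nor $\lambda\EE[B^p]$ for $p=1,2$. We therefore allow $B=0$ in Section~\ref{analysis:sec} and in the proof of Theorem~\ref{main:thm}. There we have $\lambda_0\le\lambda\le c\mu$ and $\EE[B]\le c\mu/\lambda_0$.

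\section{Analysis of the model}\label{analysis:sec}

\subsection{The saturated queue}
A full period is driven by $c+1$ independent renewal processes, which we call \emph{clocks}. Clock $0$ rings at arrivals, and clock $i\ge1$ rings when server $i$ completes a job. We let the clocks run forever. Let $F_i$ be the interval distribution of clock $i$, let $\bar F_i$ be its tail and let $F_i^e$ be its equilibrium distribution. Let $A(t)$ be the number of jobs that arrive in $(0,t]$ and $D(t)$ the number of service rings in $(0,t]$. Put
\[
X(t)=A(t)-D(t),\qquad T_x=\inf\{t:X(t)<-x\},\qquad T_\infty=\infty .
\]
A full period with $Z=x$ has length $T_x$, and $Q(t)=x+X(t)$ for $t<T_x$.

Let $Y(t)$ be the right-continuous vector of the residual times of the clocks, and let $|y|=\max_iy_i$. We write $\PP_y$ when $Y(0)=y$, a vector with distinct coordinates, and $\PP_\phi$ when $Y(0)$ has distribution $\phi$. We write $\PP^a$ when the clocks start with the vector of ages $a$. By (P1), a full period evolves according to $\PP^a$ once $Z$ and the initial ages are given.

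Stopping times may use independent randomization. We use the strong Markov property in two forms. At a stopping time of the past rings and batches, the future has law $\PP^a$, where $a$ is the current vector of ages. At a stopping time of the process $(A,D,Y)$, it has law $\PP_y$, where $y$ is the current value of $Y$.

Now take independent stationary clocks on the whole line and define the \emph{saturated queue}
\[
L(t)=\sup_{s\le t}\,\{X(t)-X(s)\}.
\]
It is finite because $X$ has drift $-\delta$. It is the queue length of a system in which a server that finds no job starts a dummy one~\cite{Gamarnik13}. We write $L$ for a random variable distributed as $L(0)$ and independent of everything else.

A service ring at time $t$ is \emph{lost} if $L(t-)=0$. The number of lost rings in $(0,t]$ is $L(t)-L(0)-X(t)$, so lost rings have rate $\delta$. Let $\omega$ be the Palm distribution of $Y$ at a lost ring, and put
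\[
h(k)=\PP(L=k)/\delta,\qquad k\in\bbZ .
\]

\begin{lem}\label{ladder:lem}
The law $\PP_\omega$ is a mixture of the laws $\PP^a$. Under $\PP_\omega$, $Y(T_x)$ has distribution $\omega$ for every $x\in\bbZ_+$, and
\begin{equation}\label{ladder:eq}
\EE_\omega\int_0^\infty\ind\Big\{\min_{0\le s\le t}X(s)=-j,\ X(t)+j=k\Big\}\,dt=h(k),\qquad j,k\in\bbZ_+ .
\end{equation}
\end{lem}
\begin{proof}
Whether a ring is lost is determined by the past. So, under the Palm measure of lost rings, the future given the past has law $\PP^a$, and its unconditional law is $\PP_\omega$. The next lost rings occur at $T_0,T_1,\dots$, and the Palm measure is invariant under the shifts to these points. Hence $Y(T_x)$ has distribution $\omega$. Since $L(t)=X(t)$ on $[0,T_0)$, the inversion formula gives (\ref{ladder:eq}) for $j=0$. The case $j\ge1$ follows from the strong Markov property at $T_{j-1}$.
\end{proof}

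The right-hand side of (\ref{ladder:eq}) does not depend on $j$. A full period whose residual times start from $\omega$ therefore decomposes exactly. Our aim is to reach $\omega$ quickly from any initial state. Assumption~\ref{main:ass} is in force for the rest of this section.

\subsection{Regeneration}
By Markov's inequality there is a constant $w$ such that
\begin{equation}\label{tail:eq}
\bar F_i(t+w)\le\tfrac12\bar F_i(t),\qquad t\ge0,\quad i=0,1,\dots,c .
\end{equation}
Thus residual times have exponential tails, uniformly in the ages. Let
\[
\gamma(dy)=\frac1c\sum_{i=1}^cF_i(dy_i)\prod_{l\in\{0,\dots,c\}\setminus\{i\}}F_l^e(dy_l).
\]
This is the Palm distribution of $Y$ at an arbitrary service ring of the stationary clocks.

\begin{lem}\label{exit:lem}
For each $x\in\bbZ_+$ there are $t$, $n$ and $\eta>0$, depending only on $x$ and on the parameters of $K$, such that $\PP^a(T_x\le t,\ D(T_x)\le n)\ge\eta$ for all $a$.
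\end{lem}
\begin{proof}
By Lorden's inequality~\cite{Lorden70}, clock $0$ rings at most $\lambda t+\EE[U^2]$ times in $(0,t]$ on average. So $\EE^a[A(t)]\le m-1$, where $m=\lceil c\mu t+c\mu\EE[U^2]/\lambda_0\rceil+1$. Hence $\PP^a(A(t)<m)\ge1/m$.

Put $n=m+x$. With probability at least $2^{-c}$, every service clock rings by time $w$. On this event $D(t)$ dominates a sum of $c$ independent ordinary renewal counts over a time $t-w$. The variance of $S$ is positive and finite, and $n=c\mu t+O(1)$. The central limit theorem therefore gives a $t$, independent of $a$, with $\PP^a(D(t)\ge n)\ge2^{-c}/3$.

The events $\{A(t)<m\}$ and $\{D(t)\ge n\}$ are independent. When both occur, $X<-x$ at the $n$-th service ring.
\end{proof}

\begin{lem}\label{minor:lem}
There are constants $t_1$, $n_1$, $\eta_1>0$, an integer $n_0=n_0(\lambda)$ and a stopping time $\tau\in[0,t_1]\cup\{\infty\}$ that does not depend on the batch sizes, with the following properties. If $\tau<\infty$, then $(0,\tau]$ contains exactly $n_0$ arrival rings and $n_1$ service rings. For all $a$,
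\[
\psi_a(dy):=\PP^a(\tau<\infty,\ Y(\tau)\in dy)\ge\eta_1\gamma(dy).
\]
\end{lem}
\begin{proof}
If $f$ is a probability density, then $f*f$ dominates the continuous function $(f\wedge1)*(f\wedge1)$. So $f*f$ is bounded away from zero on some interval $[u,v]$ with $u<v$. Then $f^{*2j}$ is bounded away from zero on compact subsets of $(ju,jv)$. Every closed interval of a given length that is far enough from the origin lies in one of these open intervals.

Hence there are $t_1$, $\epsilon>0$ and integers $j_0$ and $j_1=\dots=j_c$ such that $F_i^{*j_i}$ has density at least $\epsilon$ on $[t_1-2w-1,t_1]$. For $i=0$ we apply the argument to the density of $U$ and the interval $[\lambda(t_1-2w-1),\lambda t_1]$. Since $[\lambda_0,c\mu]$ is compact, only $j_0$ needs to depend on $\lambda$.

Let $\theta_i$ be the time of ring number $j_i+1$ of clock $i$, and let $S_i$ be the interval that follows it. The first ring occurs by time $w$ with probability at least $1/2$. So $\theta_i$ has density at least $\epsilon/2$ on $[t_1-w-1,t_1]$.

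Choose $I$ uniformly from $\{1,\dots,c\}$. Put $\tau=\theta_I$ if $\theta_I\le t_1$ and each clock $i$ has rung exactly $j_i+1$ times in $(0,\theta_I]$. Otherwise put $\tau=\infty$. Condition on $I$ and on $\theta_I=t\in[t_1-1,t_1]$. Then $S_I$ has distribution $F_I$. Independently for each $i\ne I$, and for $y_i>0$, (\ref{tail:eq}) gives
\begin{align*}
\PP^a(t-w\le\theta_i<t,\ \theta_i+S_i-t\in dy_i)
&\ge\frac\epsilon2\big(\bar F_i(y_i)-\bar F_i(y_i+w)\big)\,dy_i\\
&\ge\frac\epsilon4\bar F_i(y_i)\,dy_i\ \ge\ \frac{\epsilon}{4c\mu}F_i^e(dy_i).
\end{align*}
The lemma follows with $n_0=j_0+1$, $n_1=c(j_1+1)$ and $\eta_1=(\epsilon/2)(\epsilon/(4c\mu))^c$.
\end{proof}

\begin{lem}\label{regen:lem}
Let $\phi$ be a probability distribution with $\phi\le\Lambda\gamma$, and let $x\in\bbZ_+\cup\{\infty\}$. There is a stopping time $\sigma\le T_x$ of $(A,D,Y)$ with the following properties, in which $K$ may also depend on $\Lambda$.
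\begin{itemize}
\item[\rm(i)] Under every $\PP_y$, and hence under every mixture of these laws, the following holds. Given $\sigma<T_x$, the vector $Y(\sigma)$ has distribution $\phi$ and is independent of $(A(\sigma),D(\sigma))$.
\item[\rm(ii)] $\EE_y[\sigma^4+D(\sigma)^4]\le K(1+|y|)^4$, and $\EE_y[A(\sigma)^p]\le K\EE[B^p](1+|y|)^p$ for $p=1,2$.
\item[\rm(iii)] If $x=0$, then $\PP^a(\sigma=T_0)\ge1/K$ for all $a$.
\end{itemize}
\end{lem}
\begin{proof}
Let $t_2$ and $\eta_2$ be given by Lemma~\ref{exit:lem} with $n_1$ in place of $x$, and put $t_*=\max(t_1,t_2)$. We wait until time $|Y(0)|+t_*$ and then run consecutive trials. A trial that starts at time $s$ ends as soon as every clock has rung after $s+t_*$. Let $a$ be the vector of ages at time $s$.
\begin{itemize}
\item If $x+X(s)<n_1$, we do nothing during the trial.
\item If $x+X(s)\ge n_1$, we observe the time $\tau$ of Lemma~\ref{minor:lem} for the clocks after $s$. If $\tau<\infty$, we \emph{accept} the time $s+\tau$ with probability
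\[
\frac{\eta_1}{\Lambda}\,\frac{d\phi}{d\psi_a}\big(Y(s+\tau)\big)\le1 ,
\]
using a version of the density that is jointly measurable in $a$ and $y$.
\end{itemize}
Let $\sigma$ be the minimum of $T_x$ and the first accepted time.

The residual times inspected in a trial have all expired when the trial ends. So the outcome of a trial is a function of the randomization and of the rings and batches up to its end. Consequently, given the history at the start of any trial, the future has law $\PP^a$.

Consider a trial of the second kind that starts before $\sigma$. Only $n_1$ service rings occur in $(s,s+\tau]$, so an accepted time is smaller than $T_x$. Given the history at time $s$, the probability of accepting with $Y(s+\tau)\in dy$ is $(\eta_1/\Lambda)\phi(dy)$. This event is independent of the batch sizes after $s$. On it, $D$ increases by $n_1$ over $(s,s+\tau]$, and $A$ increases by the sum of the next $n_0$ batch sizes. Summing over the trials proves (i).

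A trial of the first kind contains $T_x$ with conditional probability at least $\eta_2$. Hence the $m$-th trial starts before $\sigma$ with probability at most $(1-\eta)^{m-1}$, where $\eta=\min(\eta_1/\Lambda,\eta_2)$.

By (\ref{tail:eq}), the length $\zeta$ of a trial has an exponential tail, uniformly in $a$. From any initial state, the total number $N(t)$ of rings in $(0,t]$ satisfies $\EE[N(t)^8]\le K(1+t)^8$. Therefore
\[
\EE^a[N(\zeta)^4]\le\sum_{n\ge0}\EE^a[N(n+1)^8]^{1/2}\,\PP^a(\zeta>n)^{1/2}\le K .
\]
Since $\zeta$ does not depend on the batch sizes, we also have $\EE^a[A(\zeta)^p]\le K\EE[B^p]$ for $p=1,2$. Minkowski's inequality, applied to the initial wait and the sum over the trials, gives (ii).

Finally, if $x=0$ then $\sigma=T_0$ on $\{T_0\le t_*\}$. This event has probability at least $\eta_2$, which proves (iii).
\end{proof}

To take $\phi=\omega$ we need a bound on $d\omega/d\gamma$. A fraction $1-\rho$ of the service rings is lost, so the obvious bound is $1/(1-\rho)$. The next lemma removes the dependence on the load.

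\begin{lem}\label{density:lem}
We have $\omega\le K\gamma$.
\end{lem}
\begin{proof}
Put
\[
M=\sup_{t\ge0}X(t),\qquad p^*=\sup_a\PP^a(M=0),\qquad H(x)=\PP_\gamma(M\le x).
\]
Let $\PP^0$ be the Palm measure of all service rings of the stationary clocks, and let $I$ be the clock that rings at time $0$. Read the clocks backwards from time $0$. The reversed clocks have law $\PP_\gamma$, and their value of $M$ is $L(0-)$. So $H(x)=\PP^0(L(0-)\le x)$, and $H(0)=1-\rho$.

The joint law of the age and the residual time of a stationary clock is symmetric. Hence, given $I$ and $Y(0)=y$, the reversed clocks have law $\PP^a$ with $a_I=0$ and $a_i=y_i$ for $i\ne I$. Bayes' formula gives
\begin{equation}\label{bayes:eq}
\omega\le\frac{p^*}{1-\rho}\,\gamma .
\end{equation}

Stopping $X$ at its first visit to $j$ shows that $\PP^a(M=j)\le p^*$ for all $a$ and $j$. Since $\PP_\gamma$ is a mixture of the laws $\PP^a$, we get $H(x)\le(x+1)p^*$.

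Apply Lemma~\ref{regen:lem} with $\phi=\gamma$ and $x=\infty$. If $M=0$, then $X(\sigma+t)-X(\sigma)\le D(\sigma)$ for all $t\ge0$. By (i), for every $x_0$,
\[
\PP^a(M=0)\le\EE^a[H(D(\sigma))]\le H(x_0)+p^*\,\EE^a[D(\sigma)+1;\,D(\sigma)>x_0].
\]
By (ii) and (\ref{tail:eq}), there is a constant $x_0$ for which the last expectation is at most $1/2$ for all $a$. Thus $p^*\le2H(x_0)$.

Let $n$ and $\eta$ be given by Lemma~\ref{exit:lem} for $x_0$. Under $\PP^0$, given $L(0-)\le x_0$, one of the next $n$ service rings is lost with probability at least $\eta$. Each of these rings is lost with unconditional probability $1-\rho$. Hence $\eta H(x_0)\le n(1-\rho)$. So $p^*\le K(1-\rho)$, and (\ref{bayes:eq}) completes the proof.
\end{proof}

\subsection{Occupation times}
From now on $\sigma$ is the stopping time of Lemma~\ref{regen:lem} for $\phi=\omega$. We write $\|\cdot\|$ for the $\ell^1$ norm of a sequence and $*$ for convolution. For $x,j,k\in\bbZ_+$ define
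\[
\pi_{x,y}(k)=\EE_y\int_0^{T_x}\ind\{x+X(t)=k\}\,dt,\qquad r_{x,y}(j)=\PP_y(x+X(\sigma)\ge j).
\]
Define $b_{x,y}$ in the same way as $\pi_{x,y}$, with the integral stopped at $\sigma$.

If $\sigma=T_x$, then $x+X(\sigma)=-1$. Given $x+X(\sigma)=q\ge0$, the clocks after $\sigma$ have law $\PP_\omega$. By (\ref{ladder:eq}), the expected time spent at $k$ between $\sigma$ and $T_x$ is then $\sum_{j=0}^qh(k-j)$. This gives the basic identity
\begin{equation}\label{key:eq}
\pi_{x,y}=b_{x,y}+r_{x,y}*h,\qquad \|b_{x,y}\|=\EE_y[\sigma]\le K(1+|y|).
\end{equation}

We now use (\ref{key:eq}) to show that $h$ has bounded variation, uniformly in the load and the batch size distribution. The next lemma is a discrete form of a resolvent estimate for convex kernels; see~\cite{Shea75} and~\cite[Chapter 6]{Gripenberg90}. We include a proof, which follows the method of~\cite{Shea75}.

\begin{lem}\label{convex:lem}
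Let $(v_n)_{n\ge0}$ be nonnegative, nonincreasing and convex, with $v_0>0$, and let $v(z)=\sum v_nz^n$. The Taylor coefficients of $1/v(z)$ have $\ell^1$ norm at most $K_0/v_0$, where $K_0$ is an absolute constant.
\end{lem}
\begin{proof}
In this proof, $\lesssim$ and $\gtrsim$ hide absolute constants. Replacing $v_n$ by $v_nt^n$ and letting $t\uparrow1$, we may assume that $v_n$ decays geometrically. Put $d_n=v_{n-1}-2v_n+v_{n+1}\ge0$. Then $v=\sum_{n\ge1}d_n\Gamma_n$, where
\[
\Gamma_n(z)=\sum_{k=0}^{n-1}(n-k)z^k=\frac n{1-z}-\frac{z(1-z^n)}{(1-z)^2}.
\]
In particular $v_0=\sum nd_n$. For $z=e^{{\rm i}\theta}$ with $0<\theta\le\pi$,
\[
\Gamma_n(z)=\frac n2+\frac{1-\cos n\theta}{4\sin^2(\theta/2)}+{\rm i}\,\frac{n\sin\theta-\sin n\theta}{4\sin^2(\theta/2)} .
\]
These numbers lie in the first quadrant, so $|v|\gtrsim\sum d_n|\Gamma_n|$. Also ${\rm Re}\,v\ge v_0/2$ on the unit circle, so $v$ has no zero in the closed unit disk.

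If $n\theta\le3\pi/2$, the real part gives $|\Gamma_n|\gtrsim n^2$, and clearly $|\Gamma_n'|\le n^3$. If $n\theta>3\pi/2$, the closed form and $2\theta/\pi\le|1-z|\le\theta$ give $|\Gamma_n|\ge n/(3\theta)$ and $|\Gamma_n'|\lesssim n/\theta^2$. With $x=1/\theta$ and $\Phi(x)=\sum nd_n\min(n,x)$, we obtain
\[
|v|\gtrsim\Phi(x),\qquad |v'|\lesssim\sum_n nd_n\min(n,x)^2=2\int_0^xu\Phi'(u)\,du .
\]
Since $\Phi$ is nondecreasing and $\Phi(1/\pi)=v_0/\pi$, Fubini's theorem yields
\[
\int_0^\pi\frac{|v'|}{|v|^2}\,d\theta\lesssim\int_{1/\pi}^\infty\frac{\int_0^xu\Phi'(u)\,du}{x^2\Phi(x)^2}\,dx
\le\int_0^\infty\frac{\Phi'(u)\,du}{\Phi(\max(u,1/\pi))^2}\le\frac{2\pi}{v_0}.
\]
Hardy's inequality~\cite{Duren70} states that $\sum_n|f_n|/(n+1)\le\frac12\int_{-\pi}^\pi|f(e^{{\rm i}\theta})|\,d\theta$ for $f=\sum f_nz^n$ analytic on the closed unit disk. Applied to $f=(1/v)'$, it bounds the sum of the absolute values of the nonconstant coefficients of $1/v$. The constant coefficient is $1/v_0$.
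\end{proof}

\begin{lem}\label{smooth:lem}
We have $\sum_{k\ge0}|h(k)-h(k-1)|\le K$.
\end{lem}
\begin{proof}
Integrate (\ref{key:eq}), with $x=0$, against $\omega(dy)$. This gives $h=b+r*h$, where $b\ge0$, $\|b\|\le K$ and $r(j)=\PP_\omega(X(\sigma)\ge j)$. Since $\|h\|=1/\delta$ is finite, $\|r\|\le1$.

The sequence $r$ is nonincreasing. So $v_n=1-\sum_{j\le n}r(j)$ is nonnegative, nonincreasing and convex. Moreover $v_0=\PP_\omega(\sigma=T_0)\ge1/K$ by Lemmas~\ref{ladder:lem} and~\ref{regen:lem}(iii). In terms of generating functions,
\[
(1-z)\sum_kh(k)z^k=\frac1{v(z)}\sum_kb(k)z^k .
\]
The claim follows from Lemma~\ref{convex:lem}.
\end{proof}

\section{Conditional Decomposition}\label{decomp:sec}
We write $\dtv$ for the total variation distance between distributions. Recall that $L$ is independent of all other random variables and that its distribution does not depend on the policy.

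\begin{thm}\label{main:thm}
Under Assumption~\ref{main:ass}, the following hold for every admissible policy.
\begin{itemize}
\item[\rm(a)] There are a $\bbZ_+$-valued random variable $R$ and a number $0\le\varepsilon\le\min(1,K/\EE[T])$ such that
\[
\PP(Q^{(c)}=k)\ge(1-\varepsilon)\,\PP(L+R=k),\qquad k\in\bbZ_+ .
\]
In particular, $\dtv(Q^{(c)},L+R)\le\varepsilon$. Moreover $\EE[Z]<\infty$ and
\[
\dtv(R,Q_{Res})\le\frac{K}{1+\EE[Z]} .
\]
\item[\rm(b)] If $\EE[B^2]<\infty$, then
\[
\dtv\big((Q_{\min},\,Q^{(c)}-Q_{\min}),\ (Q_{\min},\,L)\big)\le\frac{K(1+\lambda\EE[B^2])}{\EE[T]} .
\]
In particular, the same bound holds for $\dtv(Q^{(c)},L+Q_{\min})$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Construct $\sigma$ in the typical full period, with $x=Z$, and put $Z'=Z+X(\sigma)\ge-1$. By (P1), (\ref{tail:eq}) and Lemma~\ref{regen:lem}(ii), there is a constant $K_1$ with
\[
\EE[\sigma]\le K_1,\qquad \EE|Z'-Z|\le K_1 .
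\]
Average (\ref{key:eq}) over $(Z,Y(0))$ and use (\ref{palm:eq}). We obtain
\begin{equation}\label{mix:eq}
\EE[T]\,\PP(Q^{(c)}=k)=b(k)+\frac1\delta\sum_{j=0}^k\PP(Z'\ge j)\,\PP(L=k-j),
\end{equation}
where $b\ge0$ and $\|b\|=\EE[\sigma]$. Summing over $k$ gives $\EE[T]=\EE[\sigma]+\EE[Z'+1]/\delta$. Hence
\begin{equation}\label{length:eq}
\delta\,\EE[T]\ge1+\EE[Z]-K_1 ,
\end{equation}
and in particular $\EE[Z]<\infty$. Put
\[
\varepsilon=\frac{\EE[\sigma]}{\EE[T]},\qquad \PP(R=j)=\frac{\PP(Z'\ge j)}{\EE[Z'+1]} .
\]
If $\EE[Z'+1]=0$, then $\varepsilon=1$ and we take $R=Q_{Res}$. The last term of (\ref{mix:eq}) equals $\EE[T](1-\varepsilon)\PP(L+R=k)$, which proves the first inequality. Finally,
\[
\sum_{j\ge0}|\PP(Z'\ge j)-\PP(Z\ge j)|\le\EE|Z'-Z|\le K_1 .
\]
Normalizing the two sequences gives $\dtv(R,Q_{Res})\le K_1/(1+\EE[Z])$.

(b) Let $\ell=\delta h$ be the distribution of $L$, and put
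\[
\Delta_y=\pi_{0,y}-\|\pi_{0,y}\|\,\ell .
\]
By Lemma~\ref{ladder:lem}, $\int\Delta_y\,\omega(dy)=0$. By (\ref{key:eq}),
\[
\Delta_y=b_{0,y}-\|b_{0,y}\|\,\ell+\sum_{j\ge0}r_{0,y}(j)\big(h(\cdot-j)-h\big).
\]
Lemma~\ref{smooth:lem} gives $\|h(\cdot-j)-h\|\le Kj$, and $\sum_jj\,r_{0,y}(j)\le\EE_y[A(\sigma)^2]$. Therefore
\begin{equation}\label{Delta:eq}
\|\Delta_y\|\le K(1+\EE[B^2])(1+|y|)^2 .
\end{equation}

Let $Y^{(j)}$ be the value of $Y$ at the first visit of $X$ to $-j$, with $Y^{(0)}=Y(0)$. In a full period, the running minimum of $Q$ equals $m\le Z$ between the first visits of $X$ to $m-Z$ and to $m-Z-1$. So (\ref{palm:eq}) and the strong Markov property give
\[
\EE[T]\,\PP(Q_{\min}=m,\ Q^{(c)}-Q_{\min}=k)=\EE\big[\pi_{0,Y^{(Z-m)}}(k);\,Z\ge m\big].
\]
Subtract $\EE[T]\,\PP(Q_{\min}=m)\ell(k)$, and condition on $Z$ and the initial ages. This yields
\begin{multline}\label{sum:eq}
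\EE[T]\sum_{m,k}\big|\PP(Q_{\min}=m,\ Q^{(c)}-Q_{\min}=k)-\PP(Q_{\min}=m)\ell(k)\big|\\
\le\sup_a\sum_{j\ge0}\big\|\EE^a[\Delta_{Y^{(j)}}]\big\| .
\end{multline}

Now take $\sigma$ with $x=\infty$. If $D(\sigma)<j$, the first visit to $-j$ occurs after $\sigma$. Given this event, $Y^{(j)}$ has distribution $\omega$, by Lemma~\ref{regen:lem}(i) and Lemma~\ref{ladder:lem}. So the event contributes zero to $\EE^a[\Delta_{Y^{(j)}}]$.

The first visit to $-j$ is a stopping time of the past rings and batches, so $\EE^a[|Y^{(j)}|^4]\le K$ by (\ref{tail:eq}). The Cauchy--Schwarz inequality, (\ref{Delta:eq}) and Lemma~\ref{regen:lem}(ii) now give
\[
\big\|\EE^a[\Delta_{Y^{(j)}}]\big\|\le K(1+\EE[B^2])\,\PP^a(D(\sigma)\ge j)^{1/2}\le\frac{K(1+\EE[B^2])}{(1+j)^2}.
\]
Substituting this into (\ref{sum:eq}) and using $\EE[B^2]\le\lambda\EE[B^2]/\lambda_0$ proves (b).
\end{proof}

The next result expresses the error through the load and the effect of the setups.

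\begin{cor}\label{rate:cor}
Under Assumption~\ref{main:ass}, the following hold for every admissible policy.
\begin{itemize}
\item[\rm(a)] If the arrivals are Poisson, or if $\EE[Z]\ge K$, then $1/\EE[T]$ may be replaced in Theorem~\ref{main:thm} by
\[
\frac{1-\rho}{1+\EE[Z]} .
\]
\item[\rm(b)] Under the policy of Remark~\ref{source:rem}, if $\rho\ge1-1/(2c)$, then $1/\EE[T]$ may be replaced by $\alpha_{c-1}(1-\rho)$.
\item[\rm(c)] Formula {\rm(\ref{old:eq})} itself satisfies $\dtv(Q^{(c)},L+Q_{Res})\le K/(1+\EE[Z])$.
\end{itemize}
\end{cor}
\begin{proof}
If $1+\EE[Z]\ge2K_1$, then (\ref{length:eq}) gives $1/\EE[T]\le2\delta/(1+\EE[Z])$. This proves (a) and (c) in that case. If $1+\EE[Z]<2K_1$, then (c) is trivial, and so is (a) when $\rho<1-1/(2c)$, because the errors are at most one.

Let $\rho\ge1-1/(2c)$. By Little's law $\EE[C]=c\rho$, so $\PP(C<c)\le c(1-\rho)\le1/2$. Hence $1/\EE[T]=\nu/\PP(C=c)\le2\nu$. A full period ends with an empty buffer, so the next one cannot begin before another job arrives. For Poisson arrivals this gives $\nu\le\lambda\PP(C<c)\le c^2\mu(1-\rho)$, which completes (a). Under the policy of Remark~\ref{source:rem}, $\nu\le\alpha_{c-1}\PP(C<c)$, which gives (b).
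\end{proof}

\begin{remark}
The variable $R$ has the same meaning as $Q_{Res}$. It counts the jobs ahead of a typical job in the backlog, with the backlog measured at time $\sigma$ instead of at the start of the full period. Part {\rm(b)} of Theorem~\ref{main:thm} gives summands that can be read off a sample path: the running minimum, and the excess of the queue over it.
\end{remark}

\section{Special Cases and Variant models}\label{special:sec}
Sections~\ref{poisson:sec} and~\ref{renewal:sec} give cases without an error term. They do not use Assumption~\ref{main:ass}.

\subsection{Poisson arrivals}\label{poisson:sec}
\begin{thm}\label{exact:thm}
Let batches arrive according to a Poisson process, and let $S$ be exponential or $c=1$. For every admissible policy, $Q_{\min}$ and $Q^{(c)}-Q_{\min}$ are independent, $Q_{\min}\eqd Q_{Res}$ and $Q^{(c)}-Q_{\min}\eqd L$.
\end{thm}
\begin{proof}
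In both cases, at a lost ring and at the start of a full period, each clock is memoryless or has age zero. Hence $Y(0)$ has distribution $\omega$ and is independent of $Z$. By (\ref{palm:eq}) and (\ref{ladder:eq}),
\[
\EE[T]\,\PP(Q_{\min}=j,\ Q^{(c)}-Q_{\min}=k)=\PP(Z\ge j)\,h(k).
\]
Summing over $j$ and $k$ gives $\delta\EE[T]=1+\EE[Z]$, and the theorem follows.
\end{proof}

For exponential service, $L$ is the number of jobs in an M$^X$/M/1 queue with service rate $c\mu$, so
\begin{equation}\label{g:eq}
\EE[z^L]=\frac{\delta(z-1)}{(\lambda+c\mu)z-\lambda z\beta(z)-c\mu}.
\end{equation}
Thus Theorem~\ref{exact:thm} contains the factorization of~\cite{PhungDuc14}. For $c=1$ it is a conditional form of the decomposition of Fuhrmann and Cooper~\cite{Fuhrmann85}. The relation between these two results is raised as a question in~\cite{PhungDuc14}. Both are cases in which a full period starts from $\omega$.

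\begin{remark}
In~\cite{PhungDuc14}, {\rm(\ref{g:eq})} is identified with the generating function of $Q^{(c)}_{\rm ON}$, the conditional queue length of the M$^X$/M/$c$ queue without setup time. This identification holds only for single arrivals. Keeping all servers on is an admissible policy, so Theorem~\ref{exact:thm} gives $Q^{(c)}_{\rm ON}\eqd L+Q^{\rm ON}_{Res}$. If $\PP(B\ge2)>0$, a batch can start a full period with $Z\ge1$, and then $Q^{\rm ON}_{Res}$ is not identically zero. The correct comparison of the two systems, with independent summands on each side, is
\[
Q^{(c)}+Q^{\rm ON}_{Res}\eqd Q^{(c)}_{\rm ON}+Q_{Res}.
\]
\end{remark}

\subsection{Renewal arrivals and exponential service}\label{renewal:sec}
Consider a typical batch that finds a full period in progress. Let $\widehat Q$ be the queue length it finds. Let $\widehat Q_{\min}$ be the smallest queue length found by this batch and by the earlier batches that found the same period in progress. Let $\widehat L$ be the number of jobs found by a batch in the stationary GI$^X$/M/1 queue with service rate $c\mu$. The following result extends the queue length decomposition of~\cite{Tian03} to batches and to all admissible policies. Its proof is the classical Wiener--Hopf argument~\cite[Chapter VIII]{Asmussen03}.

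\begin{thm}
Let $S$ be exponential and let $U$ be arbitrary. For every admissible policy, $\widehat Q-\widehat Q_{\min}$ is independent of $\widehat Q_{\min}$ and is distributed as $\widehat L$.
\end{thm}
\begin{proof}
Let $(W_n)$ be the random walk, started at zero, whose step is a batch size minus the number of points of a Poisson process of rate $c\mu$ in one interarrival time. It has negative drift, and $\widehat L\eqd\max_nW_n$. The queue lengths found by successive batches in a full period have the steps of this walk, and the sequence stops before its first negative value.

Let $p_j$ be the probability that the running minimum of this sequence takes the value $j\ge0$. Split the sequence at the first time it does so. The expected number of batches per full period with $\widehat Q_{\min}=j$ and $\widehat Q=j+k$ is then $p_ju_k$, where
\[
u_k=\sum_{n\ge0}\PP\Big(\min_{i\le n}W_i\ge0,\ W_n=k\Big)=\sum_{n\ge0}\PP\Big(W_n=\max_{i\le n}W_i=k\Big).
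\]
The second equality follows by reversing the order of the steps. Splitting the walk at the last time it attains its maximum gives $\PP(\widehat L=k)=u_k\,\PP(W_n<0\text{ for all }n\ge1)$. So the joint distribution is proportional to $p_j\PP(\widehat L=k)$.
\end{proof}

\subsection{Erlang service and a threshold policy}\label{lower:sec}
We now show that the order of the error in Theorem~\ref{main:thm} and Corollary~\ref{rate:cor}(a) is optimal. Let $c=2$, let jobs arrive singly according to a Poisson process, and let $S$ consist of two exponential stages of rate one. Then $\rho=\lambda$. After a full period, no new service is started until the system holds $n+2$ jobs, and then all free servers start at once. This policy is admissible, and $Z=n$.

\begin{thm}\label{lower:thm}
In this model there are $\kappa>0$, $\rho_*<1$ and $n_*$ with the following property. For $\rho_*\le\rho<1$, $n\ge n_*$ and every $\bbZ_+$-valued $R$ independent of $L$,
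\[
\dtv(Q^{(2)},L+R)\ge\frac\kappa{\EE[T]}\ge\frac{\kappa(1-\rho)}{n+2}.
\]
\end{thm}
\begin{proof}
Call the number of servers in their second stage the phase. Start a full period with an empty buffer, in phase $1$ with probability $q$ and in phase $0$ otherwise. Let $\Pi_i(z)$ be the generating function, in the queue length, of the expected time spent in phase $i$. Put $G_q=\Pi_0+\Pi_1+\Pi_2$ and $u=\lambda+2-\lambda z$. The balance equations are
\begin{align*}
u\Pi_0&=(\Pi_1-\Pi_1(0))/z+1-q,\\
u\Pi_1&=2\Pi_0+2(\Pi_2-\Pi_2(0))/z+q,\\
u\Pi_2&=\Pi_1 .
\end{align*}
The period ends from phase $1$ or $2$, so $\Pi_1(0)+2\Pi_2(0)=1$. By the third equation, it ends from phase $2$ with probability $p=2\Pi_2(0)=2/(\lambda+4)$, whatever $q$ is. Thus, just after each new minimum of $X$, the phase is $1$ with probability $p$ and $0$ otherwise. By Lemma~\ref{ladder:lem}, $\EE[z^L]=\delta G_p(z)$.

Put $V=4-4\lambda z-\lambda^2z(1-z)$. Eliminating $\Pi_0$ and $\Pi_2$, and then adding the three equations, gives
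\[
\Pi_1=\frac{2+\lambda p-\lambda qz}{V},\qquad \lambda zG_q=\Big(1+\frac2u\Big)\Pi_1-1 .
\]
Hence $G_q(1)=(1+(p-q)/2)/(1-\rho)\le2/(1-\rho)$. Also $G_q=N_q/(uV)$, where
\[
N_q=\frac{(u+2)(2+\lambda p-\lambda qz)-uV}{\lambda z}
\]
is a quadratic polynomial in $z$ whose coefficients are continuous in $(\lambda,q)$. At $\lambda=1$ we have $p=2/5$ and
\[
5N_p=73-38z+5z^2,\qquad \frac{N_0}{N_p}=1+\frac{10-2z}{73-38z+5z^2}.
\]
The poles of this ratio are $(19\pm2{\rm i})/5$. By Pringsheim's theorem, a power series with nonnegative coefficients and a finite radius of convergence has a singularity on the positive real axis. So the coefficient of some power $z^m$ in $N_0/N_p$ is negative.

By continuity, there are positive constants $\kappa_1$ and $\kappa_2$ such that, for $(\lambda,q)$ near $(1,0)$, two things hold. The coefficient of $z^m$ in $G_q/G_p=N_q/N_p$ is at most $-\kappa_1$. All coefficients of $1/G_p=uV/N_p$ are at most $\kappa_2$ in absolute value, because $N_p$ is bounded away from zero on the closed unit disk.

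Under the threshold policy a full period starts in phase $0$ or $1$. Phase $1$ requires $n+1$ arrivals during one residual service time. So its probability $q$ tends to zero as $n\to\infty$, uniformly in $\lambda<1$. Cutting the period at its successive minima gives
\[
\EE[T]\,\EE[z^{Q^{(2)}}]=z^nG_q(z)+(1+z+\dots+z^{n-1})G_p(z).
\]
In particular $\EE[T]\le(n+2)/(1-\rho)$. For any $R$,
\[
\frac{\EE[z^{Q^{(2)}}]-\EE[z^{L+R}]}{G_p(z)}=\frac{1+\dots+z^{n-1}+z^nG_q(z)/G_p(z)}{\EE[T]}-\delta\,\EE[z^R].
\]
On the right, the coefficient of $z^{n+m}$ is at most $-\kappa_1/\EE[T]$. On the left, its absolute value is at most $2\kappa_2\,\dtv(Q^{(2)},L+R)$. The theorem follows with $\kappa=\kappa_1/(2\kappa_2)$.
\end{proof}

\begin{remark}
The density condition in Assumption~\ref{main:ass} cannot simply be dropped. Let $c=2$, $S=1$ and $B=2$, with Poisson arrivals and both servers always on. Jobs are then served in pairs, so $Q^{(2)}$ is even and $\EE[T]=1/(1-\rho)$. In the saturated queue, a ring of clock $2$ divides the unit interval between rings of clock $1$ at a uniform point. Unless that ring is lost, it changes the parity of $L(t)$. So $L$ has each parity with probability at least $1/4-(1-\rho)$. The same number is a lower bound on $\dtv(Q^{(2)},L+R)$ for every $R$.
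\end{remark}

\section{Concluding remarks}\label{conclusion:sec}
We have extended the conditional decomposition of~\cite{PhungDuc14} to stationary GI$^X$/GI/$c$ queues with any non-anticipating setup policy, for interarrival and service times with densities and bounded mean residual life. The error is at most a constant divided by the mean length of a full period, and this order is attained by two Erlang servers.

Three questions remain. First, our proof makes all clocks regenerate together and gives no polynomial bound on $K$ in terms of $c$. Such a bound would be needed in many-server regimes. Second, heavy-tailed batch sizes are covered by Theorem~\ref{main:thm}(a), but heavy-tailed service times are not. Third, we have identified the second summand but have not computed its distribution. For non-exponential service, this requires an analysis of the chosen policy between full periods.

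\end{document}
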